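# On the cost of stability under strategic power

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maxmin procedure maps a TU-game with strategies to a TU-game, whose core may be empty even if every strategy profile induces a non-negative balanced game. We study the worst-case factor by which the worth of the grand coalition must then be increased to restore stability. Suppose that there are $n$ players, that at most $k$ of them have a strategic choice, and that nobody has more than $m$ strategies. We determine the factor up to absolute constants for all $n,k,m$, and exactly when $n\ge k+m^k$. For fixed $m$ we find its leading constant outside some transition ranges. In particular, it is asymptotic to $\sqrt{r(1-1/m)k}$ when $k^{r/2}\ll n\ll k^{(r+1)/2}$ for an integer $r\ge2$, and to $\sqrt{(1-1/(2m))n}$ when $k=n$ and $m\ge3$. We also treat airport games and simple games with strategies.

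## 1 Introduction

Measuring a coalition by what it can guarantee against the other players goes back to von Neumann and Morgenstern (1944). Carpente et al. (2005) characterized the version of this construction that uses pure strategies. Fiestras-Janeiro et al. (2020) extended it to *TU-games with strategies*, in which every strategy profile determines a whole TU-game, as in the biform games of Brandenburger and Stuart (2007). They proved that the resulting *maxmin procedure* transmits superadditivity and monotonicity, and they showed with a three-player example that it does not transmit balancedness.

In this paper we ask how much balancedness can be lost. Suppose that every strategy profile induces a non-negative game with a non-empty core, so that all the instability is created by the strategic options. By what factor must the available amount be multiplied so that every coalition can be paid what it can guarantee? In the motivating examples of Fiestras-Janeiro et al. (2020) nobody has more than two strategies, and often some players have no choice at all. We therefore look for the worst factor $\rho(n,k,m)$ in terms of the number $n$ of players, the number $k$ of players who have a choice, and the number $m$ of strategies per player.

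For a single TU-game this factor is known as the relative cost of stability; see Bachrach et al. (2009) and Bejan and Gómez (2009). The closest earlier result is Theorem 3.5 of Bachrach et al. (2009). It says that the factor is at most $\sqrt n$ for non-negative superadditive games, and that projective planes attain this bound asymptotically. Replacing each induced game by an allocation in its core and using the transmission of superadditivity, one deduces $\rho(n,k,m)\le\sqrt n$. Meir et al. (2013) and Bousquet et al. (2015) obtained better bounds when a graph restricts cooperation, and Besson-Niebles et al. (2025) studied subadditive cost games. For strategic games, Scarf (1971) and Zhao (1999) gave conditions, involving convex strategy sets, under which the $\alpha$-core is non-empty. We do not know of earlier bounds in terms of the number of strategic players or of their strategies.

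Two examples show what can happen. In the first, an official, player 1, decides which of two firms, 2 or 3, receives a licence worth one million. After either decision the game is additive. Before the decision, however, any two players can guarantee the million. Satisfying the three pairs costs 1.5 millions, so one binary choice can make a subsidy of 50% necessary.

In the second, $q$ consortia compete for a contract worth one million. Every two consortia share exactly one supplier, who must choose which of the two to serve. The players are the $n=\binom q2$ suppliers. At most one consortium is served by all its suppliers, and those suppliers then split the million equally. Again every profile induces an additive game. Each consortium can guarantee the million, and each supplier belongs to two consortia. Hence stability costs at least $q/2\approx\sqrt{n/2}$ millions, although all choices are binary.

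We prove that, for all $n\ge k\ge2$ and $m\ge2$, the factor $\rho(n,k,m)$ is within absolute constant factors of
$$\min\left\{\sqrt{\frac{k\log n}{\log k}},\ \frac{k}{\lceil\log_m k\rceil}\right\}.$$
Thus the players who have no choice contribute only through $\sqrt{\log n}$. We also give a closed formula for $n\ge k+m^k$. For fixed $m\ge2$ and $k\to\infty$ we obtain the following leading terms, where $a\ll b$ means $a/b\to0$.

| Number of players | $\rho(n,k,m)$ is asymptotic to |
|---|---|
| $n=k$, with $m\ge3$ | $\sqrt{(1-\frac1{2m})k}$ |
| $k^{r/2}\ll n\ll k^{(r+1)/2}$, with $r\ge2$ a fixed integer | $\sqrt{r(1-\frac1m)k}$ |
| $\log k\ll\log n\ll k/\log k$ | $\sqrt{2(1-\frac1m)k\log n/\log(k\log n)}$ |
| $\log n\gg k/\log k$ | $k/\log_mk$ |

The second row is a staircase: the leading term changes only when $n$ crosses a power of $\sqrt k$. For $n=k$ and $m=2$ we do not determine the constant, but we place it between $\sqrt{8/11}$ and $\sqrt{3/4}$, which differ by less than 2%.

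Section 2 introduces the model and proves the closed formula. Section 3 gives the order of magnitude and the leading constants. Section 4 deals with airport games and simple games, and Section 5 lists what remains open. The proof for $n=k$ is in the Appendix.

## 2 The cost of stability of TU-games with strategies

A TU-game on a finite set $N$ is a map $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. For $y\in\mathbb R^N$ we write $y(S)=\sum_{i\in S}y_i$, and we put
$$\sigma(v)=\min\{y(N):\ y(S)\ge v(S)\text{ for all }S\subset N\}.$$
The game is *balanced*, that is, its core is non-empty, if and only if $\sigma(v)=v(N)$. A *packing* is a family of weights $\lambda_S\ge0$ on the non-empty coalitions such that $\sum_{S\ni i}\lambda_S\le1$ for every player $i$. If $v$ is non-negative, linear programming duality gives
$$\sigma(v)=\max\Big\{\sum_S\lambda_Sv(S):\ \lambda\text{ is a packing}\Big\}.\tag{1}$$

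A *TU-game with strategies* is a pair $(X,V)$, where $X=\prod_{i\in N}X_i$ is a product of finite non-empty strategy sets and $V(x)$ is a TU-game on $N$ for each $x\in X$. Player $i$ is *strategic* if $|X_i|\ge2$ and *passive* otherwise. With $X_S=\prod_{i\in S}X_i$, the maxmin procedure is
$$\psi(X,V)(S)=\max_{x_S\in X_S}\ \min_{x_{N\setminus S}\in X_{N\setminus S}}V(x_S,x_{N\setminus S})(S).$$

**Definition 1.** The pair $(X,V)$ is *pointwise balanced* if every $V(x)$ is non-negative and balanced. Its *relative cost of stability* is
$$\rho(X,V)=\frac{\sigma(\psi(X,V))}{\psi(X,V)(N)},$$
with $\rho(X,V)=1$ if all the games $V(x)$ vanish. For $n\ge k\ge1$ and $m\ge2$, we denote by $\rho(n,k,m)$ the supremum of $\rho(X,V)$ over the pointwise balanced pairs with at most $n$ players, at most $k$ strategic players, and at most $m$ strategies per player.

Non-negativity cannot be omitted. Charging one player a fixed amount in every $V(x)$ lowers the numerator and the denominator by that amount, and this makes the ratio arbitrarily large in the licence example.

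We call $(X,V)$ *dictatorial* if for every $x$ there is a player $d(x)$ such that $V(x)(S)=1$ when $d(x)\in S$ and $V(x)(S)=0$ otherwise. A coalition is then *winning* if it can force the dictator to be one of its members. All our lower bounds are proved with dictatorial pairs. Hence Theorems 1 to 4 remain true if the games $V(x)$ are also required to be additive, convex, totally balanced or simple.

Logarithms without a base are natural, and throughout we write
$$\beta=1-\frac1m,\qquad\kappa=\beta k.$$

In proofs of upper bounds we use the following notation. We take a pair $(X,V)$ as in the definition of $\rho(n,k,m)$, write $w=\psi(X,V)$, and rescale so that $w(N)=1$. For every $x$ we fix an allocation $a^x$ in the core of $V(x)$. Then $a^x\ge0$ and $a^x(N)\le1$. For every $S$ we fix a strategy $x^S\in X_S$ that guarantees $w(S)$. Thus
$$0\le w(S)\le a^x(S)\le1\qquad\text{whenever }x_S=x^S.\tag{2}$$

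Our first result gives the exact worst case when there are enough passive players.

**Theorem 1.** *Let $k\ge1$ and $m\ge2$, and let $t$ be the largest integer with $tm^t\le k$. Then, for every $n\ge k$,*
$$\rho(n,k,m)\le\frac{m^t+\beta k}{1+\beta t},\tag{3}$$
*with equality if $n\ge k+m^k$. Inequality (3) also holds for every other integer $t\ge0$.*

*Proof.* Take any integer $t\ge0$. Let $\bar a$ be the average of $a^x$ over $X$, and let $\mathbf 1_K$ be the indicator vector of the set of strategic players. Define
$$y=\frac{m^t\bar a+\beta\mathbf 1_K}{1+\beta t}.$$
Suppose that $S$ contains $s$ strategic players. At least a fraction $m^{-s}$ of the profiles extend $x^S$, so (2) gives $\bar a(S)\ge m^{-s}w(S)$. Since $w(S)\le1$,
$$y(S)\ge\frac{m^{t-s}+\beta s}{1+\beta t}\,w(S)\ge w(S).$$
The last step uses $m^j\ge1+\beta j$ for all integers $j$. This holds by convexity, because there is equality at $j=-1$ and $j=0$. As $y(N)$ is at most the right side of (3), the inequality follows.

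Now let $t$ be as in the statement. Take $k$ strategic players with $m$ strategies each. Add one passive player for each of the $m^k$ profiles, and make that player the dictator at that profile. Any $s$ strategic players, together with the passive players whose profiles extend a given joint strategy of theirs, form a winning coalition.

Let $y$ give at least 1 to every winning coalition. Denote by $b$ the average payoff of the strategic players and by $z$ the total payoff of the passive ones. Averaging over the coalitions just described gives
$$sb+m^{-s}z\ge1\qquad(s=0,\dots,k).\tag{4}$$
We have $t+1\le k$, and there is $\pi\in[0,1)$ with $k=(1-\pi)tm^t+\pi(t+1)m^{t+1}$. Add the inequalities (4) for $s=t$ and $s=t+1$ with multipliers $(1-\pi)m^t$ and $\pi m^{t+1}$. This yields
$$y(N)=kb+z\ge(1-\pi)m^t+\pi m^{t+1}.$$
Both inequalities are equalities at $b=\beta/(1+\beta t)$ and $z=m^t/(1+\beta t)$. Hence the last expression equals the right side of (3). ∎

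The allocation in the proof is easy to describe. Everybody receives a fixed multiple of his or her average core payoff, and each strategic player also receives a flat fee.

**Example 1.** For $m=2$ and $k=1,2,3,8$, the bound in Theorem 1 is $3/2$, $2$, $7/3$ and $4$. Thus the licence example is the worst case with a single binary choice, whatever the number of players. Example 4 of Fiestras-Janeiro et al. (2020) also has $k=1$ and $m=2$, and its relative cost of stability is $11/10$.

## 3 Approximate inheritance of balancedness

The extremal pair in Theorem 1 has exponentially many players. In this section we allow any number of players.

Two coalitions $S$ and $T$ are *in conflict* if $x^S_i\ne x^T_i$ for some $i\in S\cap T$. Otherwise they are *compatible*.

**Lemma 1.**

(a) *If $S_1,\dots,S_j$ are pairwise compatible, with repetitions allowed, then*
$$\sum_{l=1}^jw(S_l)\le\max_{i\in N}|\{l:\ i\in S_l\}|.$$

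(b) *For every packing $\lambda$, the sum of $\lambda_S\lambda_T$ over the ordered pairs $(S,T)$ in conflict is at most $\kappa$.*

*Proof.* (a) Some profile $x$ extends all the strategies $x^{S_l}$. By (2), the left side is at most $\sum_ia^x_i\,|\{l:i\in S_l\}|$. Now use $a^x\ge0$ and $a^x(N)\le1$.

(b) For $z\in X_i$, let $\mu_{iz}$ be the total weight of the coalitions $S\ni i$ with $x_i^S=z$, and let $\mu_i=\sum_z\mu_{iz}\le1$. The pairs that disagree at $i$ contribute $\mu_i^2-\sum_z\mu_{iz}^2$. This is zero if $i$ is passive. Otherwise it is at most $\beta$, by the Cauchy–Schwarz inequality. ∎

The next lemma is our main upper bound. Its proof combines the random ordering behind the Caro–Wei bound on independent sets (see Alon and Spencer 2016) with a load estimate of the kind used in randomized rounding (Raghavan and Thompson 1987).

**Lemma 2.** *If $0<\tau<\rho(n,k,m)$, then for every $c>0$ and every integer $s\ge1$,*
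$$\frac{\tau^2}{\kappa}\,(1-e^{-c})\le s-1+n\Big(\frac{ec\tau}{s\kappa}\Big)^s.$$

*Proof.* By (1), there are a pair $(X,V)$ and a packing $\lambda$ with $\sum_S\lambda_Sw(S)=\tau$. Put $p=c\tau/\kappa$. Let the coalitions arrive during the time interval $[0,p]$ according to independent Poisson processes, $S$ with rate $\lambda_S$. Accept an arrival of $S$ if no coalition in conflict with $S$ has arrived earlier. Let $W$ be the sum of $w(S)$ over the accepted arrivals.

Denote by $f_S$ the total weight of the coalitions in conflict with $S$. Lemma 1(b) and $w\le1$ give $\sum_S\lambda_Sw(S)f_S\le\kappa$. By Jensen's inequality with weights $\lambda_Sw(S)/\tau$,
$$\mathbb EW=\int_0^p\sum_S\lambda_Sw(S)e^{-\theta f_S}\,d\theta\ge\int_0^p\tau e^{-\theta\kappa/\tau}\,d\theta=\frac{\tau^2}\kappa(1-e^{-c}).$$

Let $L_i$ be the number of arrivals that contain player $i$. The accepted arrivals are pairwise compatible, so Lemma 1(a) gives
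$$W\le\max_iL_i\le s-1+\sum_i\binom{L_i}s.$$
Each $L_i$ is a Poisson variable with mean at most $p$. Hence $\mathbb E\binom{L_i}s\le p^s/s!\le(ep/s)^s$, and the result follows. ∎

For the lower bounds we run several contests like that of the consortia, and let their outcomes jointly name a dictator. Let $C_b(g)$ be the least number of $b$-element subsets, called blocks, that cover all the pairs of a set with $bg$ elements. Clearly $C_2(g)\le2g^2$. Erdős and Hanani (1963) proved that $C_b(g)\sim\binom{bg}2/\binom b2$ for fixed $b$ and $g\to\infty$. In particular $C_m(g)\sim g^2/\beta$.

**Lemma 3.** *Let $2\le b\le m$, and let $r,h,g_1,\dots,g_r$ be positive integers with $rg_j\le m^h$ for all $j$. There is a dictatorial pair $(X,V)$ with $\sum_j(C_b(g_j)+hg_j)$ strategic players, $\prod_j(rg_j)$ passive players and at most $m$ strategies per player, such that $\rho(X,V)\ge\sum_jg_j$.*

*Proof.* For each $j$ we set up a contest among $bg_j$ labels, which we call clubs. The contest has two kinds of strategic players.

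- There is one *voter* for each block of an optimal covering of the pairs of clubs. A voter chooses a club in the corresponding block.
- The clubs are split into $g_j$ groups of size $b$, and each group has $h$ *clerks* with $m$ strategies each. Through a fixed surjection, the joint strategy of these clerks determines a *message* in $\{1,\dots,rg_j\}$.

A club is *elected* if it is chosen by all the voters whose blocks contain it. Any two clubs share a block, so at most one is elected. The outcome $d_j$ of the contest is the message of the group of the elected club, or 1 if no club is elected. The passive players are the elements of $\prod_j\{1,\dots,rg_j\}$, and the dictator is $(d_1,\dots,d_r)$.

Take a club of contest $j$ and a message $\ell$. The voters of the club, the clerks of its group, and the passive players with $j$th coordinate $\ell$ form a winning coalition. Give weight $1/(brg_j)$ to each of these $brg_j^2$ coalitions.

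A voter or clerk of contest $j$ belongs to $brg_j$ of them, with total weight 1. A passive player belongs to $bg_j$ of them, with total weight $1/r$ for each $j$. The weights therefore form a packing, and their sum is $\sum_jg_j$. Now apply (1). ∎

We can now give the order of magnitude for all values of the parameters. The case $k=1$ is covered by Theorem 1, which gives $1\le\rho(n,1,m)<2$.

**Theorem 2.** *Let $n\ge k\ge2$ and $m\ge2$, and put*
$$B=\min\left\{\sqrt{\frac{k\log n}{\log k}},\ \frac k{\lceil\log_mk\rceil}\right\}.$$
*Then $B/72\le\rho(n,k,m)\le6B$.*

*Proof.* Write $\rho=\rho(n,k,m)$, $\alpha=\log n/\log k\ge1$ and $h=\lceil\log_mk\rceil$. Inequality (3) with $t=h-1$ gives $\rho\le(1+\beta)k/(\beta h)\le3k/h$.

Let $s=\lceil2\alpha\rceil\le3\alpha$. Then $s\kappa\ge k$, so $(s\kappa)^{s/2}\ge n$. Suppose that $\rho>3\sqrt{s\kappa}$. Lemma 2 with $\tau=3\sqrt{s\kappa}$ and $c=1/(3e)$ gives $9s(1-e^{-c})\le s$. This is false, because $9(1-e^{-c})>1.03$. Hence $\rho\le3\sqrt{3\alpha k}$, and the upper bound is proved.

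For the lower bound put $\tau=B/72$. Since $\rho\ge1$, we may assume that $\tau\ge1$. Let
$$r=\lceil72\tau^2/k\rceil,\qquad g=\lceil\tau/r\rceil.$$
From $B^2\le\alpha k$ we get $r\le\lceil\alpha/72\rceil\le\alpha$. From $B\le k/h$ we get $r\le\tau+1\le2\tau$, and therefore
$$\tau\le rg\le3\tau\le\frac k{24h}.$$
Apply Lemma 3 with $b=2$ and all $g_j=g$. The number of strategic players is at most
$$2rg^2+hrg\le\frac{18\tau^2}r+\frac k{24}\le\frac k4+\frac k{24}.$$
The number of passive players is $(rg)^r\le k^r/24\le n/24$. Hence $\rho\ge rg\ge\tau$. ∎

For fixed $m$, the same tools also give the leading constants.

**Theorem 3.** *Fix $m\ge2$, and let $k\to\infty$ with $n=n(k)$.*

(i) *If $k^{r/2}\ll n\ll k^{(r+1)/2}$ for a fixed integer $r\ge2$, then $\rho(n,k,m)\sim\sqrt{r\kappa}$.*

(ii) *If $\log k\ll\log n\ll k/\log k$, then $\rho(n,k,m)\sim\sqrt{2\kappa\log n/\log(k\log n)}$.*

(iii) *If $\log n\gg k/\log k$, then $\rho(n,k,m)\sim k/\log_mk$.*

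*Proof.* Write $\rho=\rho(n,k,m)$ and $h=\lceil\log_mk\rceil$, and fix $\varepsilon\in(0,1)$. We begin with two estimates for a positive integer $r=r(k)$.

Choose $c$ with $(1+\varepsilon)(1-e^{-c})\ge1$, and put $C=ec(1+\varepsilon)$. Lemma 2 with $s=r+1$ shows that
$$\rho>(1+\varepsilon)\sqrt{r\kappa}\quad\Longrightarrow\quad\varepsilon r\le n\Big(\frac C{\sqrt{r\kappa}}\Big)^{r+1}.\tag{5}$$

Next suppose that $r\ll k/\log^2k$. Apply Lemma 3 with $b=m$ and all $g_j$ equal to $g=\lfloor(1-\varepsilon)\sqrt{\kappa/r}\rfloor$. Since $g/h\to\infty$, the number of strategic players is asymptotic to $rg^2/\beta\sim(1-\varepsilon)^2k$. There are at most $(r\kappa)^{r/2}$ passive players. Hence
$$(r\kappa)^{r/2}\ll n\quad\Longrightarrow\quad\rho\ge(1-\varepsilon-o(1))\sqrt{r\kappa}.\tag{6}$$

(i) The hypothesis of (6) holds, and the last expression in (5) tends to zero.

(ii) Put $R=2\log n/\log(k\log n)$. Then $1\ll R\ll k/\log^2k$ and $\frac R2\log(R\kappa)\sim\log n$. For $r=\lceil(1+\varepsilon)R\rceil$, the last expression in (5) is $n^{-\varepsilon+o(1)}$, so $\rho\le(1+\varepsilon)\sqrt{r\kappa}$ for large $k$. For $r=\lfloor(1-\varepsilon)R\rfloor$ we have $(r\kappa)^{r/2}=n^{1-\varepsilon+o(1)}$, so (6) applies.

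(iii) The integer $t$ in Theorem 1 satisfies $t\sim\log_mk$ and $m^t\le k/t$. This gives the upper bound. For the lower bound, apply Lemma 3 with $b=2$, all $g_j$ equal to $g=\lceil\varepsilon h\rceil$, and $r=\lfloor k/(2g^2+hg)\rfloor$. There are at most $k$ strategic players. The logarithm of the number of passive players is at most $r\log k=O(k/\log k)=o(\log n)$. Hence $\rho\ge rg\sim k/((1+2\varepsilon)h)$.

In each case the result follows because $\varepsilon$ is arbitrary. ∎

Finally we let every player be strategic. The constant is then different, because the strategic players must themselves play the part of the passive players in Lemma 3.

**Theorem 4.** *For fixed $m\ge3$ and $n\to\infty$,*
$$\rho(n,n,m)\sim\sqrt{\Big(1-\frac1{2m}\Big)n}.$$
*For $m=2$,*
$$(1-o(1))\sqrt{8n/11}\le\rho(n,n,2)\le(1+o(1))\sqrt{3n/4}.$$

Thus no fixed number of strategies attains the bound $\sqrt n$ asymptotically, and the consortia of the Introduction are not the worst binary example. The proof is in the Appendix. It uses the following known results, the first two of which are also needed in Section 4.

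**(R)** *Removal lemma* (Ruzsa and Szemerédi 1978; Erdős et al. 1986). For every $j\ge3$ and $\varepsilon>0$ there is $\delta>0$ with the following property. If a graph with $M$ vertices has at most $\delta M^j$ cliques of size $j$, then all of them can be destroyed by deleting at most $\varepsilon M^2$ edges.

**(Z)** *Zykov's theorem* (Zykov 1949). A graph with at most $M$ vertices and no clique of size $r+1$ has at most $(M/r)^r$ cliques of size $r$. The case $r=2$ is Mantel's theorem.

**(P)** *Frankl–Rödl–Pippenger theorem*, in the form of Kahn (1996). For every $j$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Suppose that the edges of a hypergraph have size at most $j$ and carry non-negative weights with sum $T$. Suppose also that the edges through each vertex have total weight at least 1, and that those through any two distinct vertices have total weight at most $\delta$. Then at most $(1+\varepsilon)T$ edges suffice to cover all the vertices.

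## 4 Two particular cases

We now turn to the two classes for which Fiestras-Janeiro et al. (2020) studied the non-emptiness of the core.

### 4.1 Airport games with strategies

An airport game (Littlechild and Owen 1973) is a non-negative cost game in which the cost of a coalition is the largest individual cost of its members. Let $(X,C)$ be a pair in which every $C(x)$ is an airport game. For costs the procedure gives
$$c(S)=\min_{x_S}\max_{x_{N\setminus S}}C(x_S,x_{N\setminus S})(S).$$
We say that an amount can be *recovered* if it equals $y(N)$ for some $y\in\mathbb R^N$ with $y(S)\le c(S)$ for all $S$. In contrast with the preceding results, two strategic players already destroy every guarantee.

**Theorem 5.** *If an airport game with strategies has a single strategic player, with $m$ strategies, then $c(N)/m$ can be recovered, and the fraction $1/m$ is best possible. There is an airport game with strategies with two strategic players, each with two strategies, in which $c(N)=1$ and no positive amount can be recovered.*

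*Proof.* The case $c(N)=0$ is trivial, so let $c(N)=\min_xC(x)(N)=1$. For each of the $m$ profiles $x$, let $d(x)$ be a player with the largest cost in $C(x)$. Then $C(x)(S)\ge1$ whenever $d(x)\in S$. Charge $1/m$ to $d(x)$ for each $x$, and give the strategic player a rebate of $1-1/m$. The total charge is $1/m$, and no coalition pays more than 1.

Suppose that $S$ pays a positive amount. If $S$ does not contain the strategic player, it contains some $d(x)$. If it contains the strategic player, it contains every $d(x)$. In both cases $c(S)\ge1$, as required.

For optimality, take $N=\{0,1,\dots,m\}$. Player 0 chooses one of the other players, who has cost 1, and all other individual costs are zero. Then $c(N)=c(N\setminus\{0\})=1$, while $c(N\setminus\{j\})=0$ for $j\ge1$. Adding the constraints for the $m+1$ coalitions of size $m$ gives $m\,y(N)\le1$.

For the last statement, place four passive players in a $2\times2$ array. One strategic player chooses a row and the other a column. The selected player has cost 1, and all other individual costs are zero. The row chooser together with either row has $c(S)=0$, and so has the column chooser together with either column. These four coalitions cover every player twice, so $y(N)\le0$. ∎

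### 4.2 Simple games with strategies

A simple game is a monotone game with values in $\{0,1\}$ in which $N$ has worth 1. It is balanced exactly when it has a veto player. Define $\rho_s(n,k,m)$ like $\rho(n,k,m)$, but requiring every $V(x)$ to be a simple game with a veto player. As noted in Section 2, Theorems 1 to 4 hold for $\rho_s$. For this class we can also describe the passage from one step of the staircase to the next.

Fix $r\ge3$, and consider the pairs $\xi\ge\eta\ge0$ with $(r-1)\xi^2+\eta^2=1$. Along this arc $d\xi/d\eta=-\eta/((r-1)\xi)$. It follows that, as $\eta$ goes from 0 to $r^{-1/2}$, the quantity $r^r\xi^{r-1}\eta$ increases strictly from 0 to $r^{r/2}$, and $(r-1)\xi+\eta$ increases strictly from $\sqrt{r-1}$ to $\sqrt r$.

**Theorem 6.** *Fix $m\ge2$, an integer $r\ge3$, and $\xi\ge\eta>0$ with $(r-1)\xi^2+\eta^2=1$. If $k\to\infty$ and $n\sim r^r\xi^{r-1}\eta\,\kappa^{r/2}$, then*
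$$\rho_s(n,k,m)\sim\big((r-1)\xi+\eta\big)\sqrt\kappa.$$

We use the following case of the clique density theorem of Reiher (2016). If $u\ge v\ge0$ and $(r-1)u+v=1$, then a graph with $M$ vertices and at least $(1-(r-1)u^2-v^2)M^2/2$ edges has at least $u^{r-1}vM^r$ cliques of size $r$.

*Proof.* For the lower bound, fix $\varepsilon\in(0,1)$ and apply Lemma 3 with $b=m$, $h=\lceil\log_mk\rceil$ and
$$g_1=\dots=g_{r-1}=\lfloor(1-\varepsilon)\xi\sqrt\kappa\rfloor,\qquad g_r=\lfloor(1-\varepsilon)\eta\sqrt\kappa\rfloor.$$
The numbers of strategic and passive players are asymptotic to $(1-\varepsilon)^2k$ and $(1-\varepsilon)^rn$. Since $k\ll n$, the pair has at most $n$ players for large $k$, and the bound follows.

Suppose that the upper bound fails. Then there is a sequence of pairs whose relative costs of stability $\tau$ satisfy $\tau/\sqrt\kappa\to\theta>(r-1)\xi+\eta$. By (5), $\theta\le\sqrt r$. Hence $\theta=(r-1)\xi'+\eta'$ for a point $(\xi',\eta')$ of the arc with $\eta'>\eta$.

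For each pair, take an optimal rational packing supported on coalitions of worth 1, and let $D$ be a common denominator of its weights. Form a graph with $D\lambda_S$ vertices for each $S$, joining two distinct vertices when their coalitions are compatible. The graph has $M=D\tau$ vertices. By Lemma 1(b) it has at least $(1-\theta^{-2}-o(1))M^2/2$ edges.

By Lemma 1(a), the coalitions of any clique have a common player. Each player belongs to the coalitions of at most $D$ vertices. So there are at most $nD^{r+1}=o(M^{r+1})$ cliques of size $r+1$, and by (R) we can destroy them by deleting $o(M^2)$ edges.

Applying (Z) to the vertices of each player, we see that the remaining graph has at most $n(D/r)^r$ cliques of size $r$. On the other hand, apply the clique density theorem with $(u,v)$ tending to $(\xi'/\theta,\eta'/\theta)$. It gives at least $(\xi'^{\,r-1}\eta'-o(1))D^r\kappa^{r/2}$ such cliques. Therefore $\xi'^{\,r-1}\eta'\le\xi^{r-1}\eta$, which contradicts $\eta'>\eta$. ∎

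## 5 Concluding remarks

For non-negative games, the maxmin procedure transmits balancedness up to a factor that is governed by the strategic players. The passive players affect this factor only through the logarithm of their number, and they stop affecting it once there are $m^k$ of them.

Theorem 1 does not depend on the choice of the maxmin procedure. For every $x_{N\setminus S}$, coalition $S$ has a best reply among its at most $m^{s}$ joint strategies. Hence the estimate $\bar a(S)\ge m^{-s}w(S)$ also holds for $w(S)=\min_{x_{N\setminus S}}\max_{x_S}V(x)(S)$. The theorem is therefore valid for every procedure lying between the maxmin and the minmax worths, including the mixed-strategy procedure of von Neumann and Morgenstern.

Some leading constants remain undetermined, and there we know only the bounds given above. The most natural open case is $n=k$ with $m=2$. The others, for fixed $m$, are the transition ranges: $n$ of order $k$ with $n/k$ bounded away from 1, $n$ of order $k^{r/2}$ with $r\ge3$ for games that are not simple, and $\log n$ of order $k/\log k$.

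## Appendix

*Proof of Theorem 4.*

**Upper bound, for $m\ge2$.** The packings form a rational polytope, so the maximum in (1) is attained at a rational packing $\lambda$. Let $D$ be a common denominator of its weights, and let $U$ be a list containing $D\lambda_S$ copies of each coalition $S$. Every player belongs to at most $D$ entries of $U$.

Call an entry *heavy* if its worth exceeds $2/3$, and *light* otherwise. Let $D\tau_1$ and $D\tau_2$ be the total worths of the heavy and of the light entries, so that $\rho(X,V)=\tau_1+\tau_2$. Let $D\Lambda$ be the number of heavy entries, and let $D\mu_i$ be the number of those that contain $i$. Put $Q=\sum_i\mu_i^2$. Finally, let $D^2P$ be the number of ordered pairs of intersecting entries, including the pairs formed by an entry and itself.

By Lemma 1(a), pairwise disjoint coalitions have total worth at most 1. In particular, any two heavy entries intersect. Counting pairs through their common players gives
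$$\tau_1^2\le\Lambda^2\le Q\le n,\qquad P\le\Lambda^2+\sum_i(1-\mu_i^2)\le\Lambda^2+n-Q.\tag{7}$$

We first prove that
$$\Big(\tau_1+\frac43\tau_2\Big)^2\le P.\tag{8}$$
Put $\varphi(S)=w(S)$ for heavy entries and $\varphi(S)=\frac43w(S)$ for light ones. We claim that $\sum\varphi(S)^2\le1$ for every pairwise disjoint family.

- If the family has a heavy member, of worth $z$, the sum is at most $z^2+\frac{16}9(1-z)^2\le z+(1-z)=1$.
- Otherwise let $z\le2/3$ be the largest worth. The sum of the squared worths is at most $1/2$ if $z\le1/2$, and at most $z^2+(1-z)^2\le5/9$ if $z>1/2$. Hence $\sum\varphi(S)^2\le\frac{16}9\cdot\frac59<1$.

Order $U$ uniformly at random, and keep each entry that comes first among the entries that meet it. The kept entries are pairwise disjoint. An entry $S$ is kept with probability $1/\deg(S)$, where $\deg(S)$ counts the entries that meet $S$, itself included. Hence $\sum_{S\in U}\varphi(S)^2/\deg(S)\le1$. The Cauchy–Schwarz inequality gives
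$$\Big(\sum_{S\in U}\varphi(S)\Big)^2\le\sum_{S\in U}\deg(S)=D^2P,$$
which is (8).

Next we prove that, uniformly in $(X,V)$,
$$\Lambda^2\le\Big(1-\frac1{2m}\Big)Q+o(n).\tag{9}$$
Join two distinct heavy entries when they are compatible, and add isolated vertices to reach $M=\lceil D\sqrt n\rceil$ vertices. The entries of a triangle have total worth greater than 2, so they have a common player by Lemma 1(a). Thus there are at most $nD^3\le M^3/\sqrt n$ triangles. By (R), deleting $o(n)D^2$ edges leaves a triangle-free graph $H$.

For $z\in X_i$, let $D\mu_{iz}$ be the number of heavy entries $S\ni i$ with $x^S_i=z$. The $D^2\Lambda^2$ ordered pairs of heavy entries fall into three classes.

- The pairs in conflict number at most $D^2\sum_i(\mu_i^2-\sum_z\mu_{iz}^2)$.
- The two entries of an edge of $H$ have a common player and prescribe the same strategy to that player. By (Z), these ordered pairs number at most $\frac12D^2\sum_i\sum_z\mu_{iz}^2$.
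- The deleted edges, and the pairs formed by an entry and itself, account for $o(n)D^2$ pairs.

Adding these counts and using $\sum_z\mu_{iz}^2\ge\mu_i^2/m$, we obtain (9).

From (7) and (9) we get $P+\tau_1^2/(2m-1)\le n+o(n)$. Since $2m/(2m-1)\le4/3$, inequality (8) now gives
$$\frac{2m}{2m-1}(\tau_1+\tau_2)^2\le\Big(\tau_1+\frac43\tau_2\Big)^2+\frac{\tau_1^2}{2m-1}\le n+o(n).$$
This proves the upper bound.

**Lower bounds.** We use the Clebsch graph. Its vertices, which we call *types*, are the elements of $\mathbb F_2^4$. Let $e_1,\dots,e_4$ be the standard basis and let $e_5=e_1+\dots+e_4$. Two types are adjacent if their sum is some $e_i$. The other ten non-zero vectors are the sums $e_i+e_j$ with $i<j$, so the graph has no triangle.

Every permutation of $e_1,\dots,e_5$ extends to a linear map. These maps and the translations generate a group $\Gamma$ of automorphisms. The group has three orbits on ordered pairs of types: the 16 equal pairs, the 80 adjacent pairs, and the remaining 160.

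Take $16q$ clubs, $q$ of each type, with $q$ large and even. The players will be voters. Each voter has $m$ disjoint *tickets*, each consisting of one or two clubs, and a strategy is the choice of a ticket. A voter *lists* the clubs on these tickets. We shall arrange that:

$(*)$ Any two clubs are listed by a common voter. If their types are not adjacent, some voter lists them on different tickets.

A club is *elected* if every voter who lists it chooses the ticket containing it. By $(*)$, the elected clubs have pairwise adjacent types, so there are at most two of them. Hence some voter lists all the elected clubs, and we make such a voter the dictator. The voters who list a given club then form a winning coalition. Each voter lists at most $2m$ clubs, so weight $1/(2m)$ on each of these coalitions is a packing. Thus
$$\rho(X,V)\ge\frac{16q}{2m}.\tag{10}$$
It remains to achieve $(*)$ with few voters.

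Consider the eight edges $\{z,z+e_5\}$. Both ends of such an edge have the same coordinate sum modulo 2, so four of the edges are *even* and four are *odd*. Given two of these edges, the four pairs with one end in each are classified as follows.

| The two edges | Equal pairs | Adjacent pairs | Other pairs |
|---|---|---|---|
| identical | 2 | 2 | 0 |
| distinct, same parity | 0 | 0 | 4 |
| different parity | 0 | 2 | 2 |

*The case $m\ge3$.* We construct a random sequence of $m$ of these edges. Let $I$ be the number of unordered pairs of positions that carry identical edges, and let $J$ be the number that carry edges of different parity. We want
$$\mathbb EI=\frac{m(2m-1)}{32},\qquad\mathbb EJ=\frac{m(2m-5)}8.\tag{11}$$

First choose the parities. With probability $3/(2(m-1))$, which is less than 1 because $m\ge3$, make all positions even. Otherwise choose their parities independently and uniformly. This gives the required value of $\mathbb EJ$, and the expected number of pairs of positions with the same parity is $m(2m+1)/8$.

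Given the parities, consider two ways to choose the edges. The first is to choose them independently and uniformly within each parity. This gives $\mathbb EI=m(2m+1)/32$, which exceeds the target by $m/16$.

The second is to spread the positions of each parity as evenly as possible over the four edges. For a parity with $L\ge2$ positions, the number of identical pairs is then at most
$$\frac12\Big(\frac{L^2}4+1-L\Big)\le\frac14\binom L2-\frac L8.$$
For $L\le1$ both methods give no identical pair. One parity has $L\ge\lceil m/2\rceil\ge2$ positions, so the second method lowers $\mathbb EI$ by at least $m/16$. A suitable mixture of the two methods therefore satisfies (11).

Among the $m(2m-1)$ pairs formed by the $2m$ ends of the chosen edges, $2I$ are equal and $m+2I+2J$ are adjacent. By (11), the expected proportions are $1/16$ and $5/16$. Now apply a uniformly random element of $\Gamma$. A uniformly chosen ordered pair of distinct ends then has its pair of types uniformly distributed over all 256 possibilities.

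Choose $2m$ distinct clubs of the resulting types uniformly at random. This defines a random voter with $m$ tickets, each made of two clubs of adjacent types. The voter lists any two given clubs with probability at least $1/T$, where
$$T=\frac{(16q)^2}{2m(2m-1)},$$
and any three given clubs with probability $O(q^{-3})$.

Consider the hypergraph whose vertices are the pairs of clubs and whose edges are the sets of pairs listed by a possible voter. Give each edge $T$ times its probability as weight. Two distinct pairs involve at least three clubs, so the edges through both have total weight $O(1/q)$. By (P), $(1+o(1))T$ voters suffice to list all the pairs. Clubs on the same ticket have adjacent types, so $(*)$ holds. Taking $q$ as large as $n$ allows, (10) gives
$$\rho(n,n,m)^2\ge(1-o(1))\,\frac{2m-1}{2m}\,n.$$

*The case $m=2$.* Start with two distinct even edges. Their ends form two adjacent pairs and four pairs of distinct non-adjacent types, which is the proportion $80:160$. Apply a random element of $\Gamma$ and choose clubs at random as before. Each pair of clubs of different types is listed with probability $12/(240q^2)$. By (P), $(20+o(1))q^2$ voters suffice to satisfy $(*)$ for all such pairs.

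Next split the clubs of each type into $q/2$ couples. For every two couples of the same type, add a voter whose tickets are those couples. For every couple, add a voter whose tickets are its two clubs. These $(2+o(1))q^2$ voters ensure $(*)$ for clubs of the same type.

There are $(22+o(1))q^2$ voters in all, and (10) gives $\rho(X,V)\ge4q$. Hence $\rho(n,n,2)^2\ge(8/11-o(1))n$. ∎
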